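# Dirichlet Boundary Control of the Wave Equation without Convexity in the State: A Billiard Criterion for Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much convexity is needed for the existence of optimal $L^2$ Dirichlet boundary controls of the linear wave equation. The domain is smooth, has dimension $N\ge2$, and has no contact of infinite order with straight lines. We show that convexity of the integrands can be replaced by an explicit finite-dimensional inequality along each billiard trajectory. For semiconvex integrands, this inequality implies weak lower semicontinuity of the cost, and hence existence under closed convex control and state constraints whenever a minimizing sequence is bounded. This holds for every horizon if there is no terminal cost, and for all but countably many horizons in general. Conversely, suppose that the integrands have bounded, uniformly continuous second derivatives and that some control strictly within the control bounds has a continuous state. Then, for every horizon, the inequality is necessary both for weak lower semicontinuity and for solvability under all bounded closed convex control constraints.

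**Key Words.** Optimal control, Wave equation, Dirichlet boundary controls, State constraints, Weak lower semicontinuity, Billiards, Microlocal defect measures.

**AMS Classification.** Primary 49J20, 49J45, Secondary 35L05, 35A27, 93C20.

## 1 Introduction

We study the existence of optimal Dirichlet boundary controls for the wave equation when the cost is not convex in the state. Let $\Omega\subset\mathbb R^N$ be a bounded domain with boundary $\Gamma$. Fix $T>0$, $f\in L^1(0,T;H^{-1}(\Omega))$, $y_0\in L^2(\Omega)$, and $y_1\in H^{-1}(\Omega)$. By [13], each $u\in L^2(\Sigma)$ determines a unique weak solution $y_u\in C([0,T];L^2(\Omega))$ of

$$
\begin{cases}
y_{tt}-\Delta y=f&\text{in }Q:=\Omega\times]0,T[,\\
y=u&\text{on }\Sigma:=\Gamma\times]0,T[,\\
y(0)=y_0,\quad y_t(0)=y_1&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Moreover, $y_{u+w}=y_u+Sw$ with a bounded linear operator $S$. Put

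$$J(u)=\int_\Omega\phi(x,y_u(T))\,dx+\int_Qg(x,t,y_u)\,dxdt+\int_\Sigma h(x,t,u)\,d\Gamma dt.$$

Given closed convex sets $U_{ad}\subset L^2(\Sigma)$ and $\mathcal C\subset C([0,T];L^2(\Omega))$, we consider

$$\inf\{J(u)\mid u\in U_{ad},\ y_u\in\mathcal C\}.\tag{P}$$

Mordukhovich and Raymond [19] proved an existence theorem and an integral maximum principle for (P), assuming that $h$ is convex in $u$ *and* that $g,\phi$ are convex in $y$. The second assumption is not needed for parabolic equations, nor in their maximum principle for Neumann controls [20]. They suggested that it is the price of the low regularity of (1.1). For existence, the obstruction is that $S$ is not compact: oscillations of the control travel through $\Omega$ without being damped. This raises the question of which convexity is really needed.

General lower semicontinuity theory does not answer this question. The classical theorems require compactness or convexity in each variable, and the theory of $\mathcal A$-quasiconvexity [8] assumes a constant rank condition that the wave operator violates. The closest earlier work concerns quadratic quantities. Their weak limits are described by the defect measures of Tartar [21] and Gérard [10], which for waves are transported along rays [3, 9, 11, 15]. Conditions on rays characterize exact controllability [1, 2, 16]. On manifolds without boundary, the Gramian for distributed controls is known to be pseudodifferential up to lower order terms [7, 14]. We know of no necessary and sufficient condition for the weak lower semicontinuity of $J$ when $N\ge2$, even for quadratic integrands of variable sign.

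We give such a condition, the *billiard inequality*, under the assumptions of Section 2. It has the following consequences.

- Concavity in one part of $Q$ can be compensated by convexity elsewhere on the same light ray. Existence may then hold although $J$ is not convex.
- Pointwise bounds on the control do not restrict the values of the state that matter. The behavior of $g$ at every real $y$ enters the criterion.
- If $h=0$ and $g,\phi$ depend only on $y$, the convexity assumed in [19] is necessary.

The proof of sufficiency shows that the boundary Gramians and the state observables commute modulo compact operators. This reduces the problem to one ray at a time, gliding rays included. The proof of necessity combines random waves, which follow a ray without concentrating, with focusing beams, which prescribe the state along a ray while respecting the control bounds.

Section 2 contains the assumptions and the main results. Section 3 develops the high-frequency calculus. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 evaluates the criterion in three examples.

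## 2 Basic Assumptions and Main Results

We begin with some **Notation**. The outer unit normal to $\Gamma$ is $\nu$. Weak lower semicontinuity is always understood sequentially. For a function $c$ on $\overline Q$ or $\overline\Sigma$ and $s\in\mathbb R$, put
$$\hat c(x,s):=c(x,\max\{T-|s|,0\}).$$
For $s\neq0$, put $k(s,\sigma):=1$ if $\sigma/s>1$, and $k(s,\sigma):=0$ otherwise.

A *regular ray* is a unit speed billiard trajectory $\gamma:\mathbb R\to\overline\Omega$ whose contacts with $\Gamma$ are transversal reflections, finitely many in each bounded time interval, and none at the times $0,\pm T$. We denote its reflection times by $s_j$ and its angles with the normal by $\theta_j\in[0,\pi/2[$. The folded curve
$$\hat\gamma(s):=(\gamma(s),T-|s|),\qquad|s|\le T,$$
consists of two reflected light rays in $\overline Q$ that meet head-on at time $T$.

**Definition 2.1 (billiard inequality).** *A triple $(\alpha,q,r)\in C(\overline\Sigma)\times C(\overline Q)\times C(\overline\Omega)$ satisfies the* BILLIARD INEQUALITY *if*

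$$\mathcal B_\gamma(a):=\sum_j\frac{\alpha(\hat\gamma(s_j))}{\cos\theta_j}\,a_j^2+\int_{-T}^Tq(\hat\gamma(s))A(s)^2\,ds+r(\gamma(0))\Big(\sum_ja_j\Big)^2\ge0\tag{2.1}$$

*for every regular ray $\gamma$ and all real numbers $a_j$. Here $j$ runs over the reflections with $|s_j|<T$, and $A(s):=\sum_jk(s,s_j)a_j$.*

One may think of $a_j$ as the amplitude that the control adds to a high-frequency wave at the $j$th reflection. Then $A(s)$ is the amplitude accumulated when the wave reaches $\hat\gamma(s)$.

We now list the **Basic Assumptions**. Each theorem uses only some of them.

**(A1)** $N\ge2$, $\Gamma$ is of class $C^\infty$, and no straight line has contact of infinite order with $\Gamma$.

**(A2)** $h,g,\phi$ are normal integrands with values in $]-\infty,+\infty]$. Each is bounded below by an integrable function minus a constant times the square of its last argument. There are $(\alpha,q,r)\in C(\overline\Sigma)\times C(\overline Q)\times C(\overline\Omega)$ such that $h-\frac12\alpha u^2$, $g-\frac12qy^2$, and $\phi-\frac12ry^2$ are convex in the last argument.

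**(A3)** $h,g,\phi$ are of class $C^2$ in the last argument. When this argument is zero, their values are integrable and their first derivatives are square integrable. The functions $h_{uu},g_{yy},\phi_{yy}$ are bounded and uniformly continuous on $\overline\Sigma\times\mathbb R$, $\overline Q\times\mathbb R$, $\overline\Omega\times\mathbb R$, respectively.

**(A4)** $I\subset\mathbb R$ is a closed interval, possibly unbounded, and $U_I:=\{u\in L^2(\Sigma)\mid u\in I\text{ a.e.}\}$. There exists an *interior control*, that is, a control $u$ with $y_u\in C(\overline Q)$, $u=y_u|_\Sigma$, and $y_u(\overline\Sigma)\subset\operatorname{int}I$.

Assumption (A1) holds for analytic boundaries and for smooth boundaries of positive curvature. It is stronger than the $C^2$ regularity in [19]. Assumption (A4) holds, for instance, if $f,y_0,y_1$ vanish and $0\in\operatorname{int}I$.

The results involve a set $\mathcal E\subset\,]0,\infty[$ of exceptional horizons, defined by (3.2). It depends only on $\Omega$, is at most countable, and is empty for a ball.

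**Theorem 2.2 (existence of optimal controls).** *Assume (A1) and (A2), and let $(\alpha,q,r)$ satisfy the billiard inequality. Suppose that $T\notin\mathcal E$ or $r=0$. Then $J$ is weakly lower semicontinuous on $L^2(\Sigma)$. Consequently, (P) has a solution whenever it has a feasible control of finite cost and a bounded minimizing sequence.*

Minimizing sequences are bounded if $U_{ad}$ is bounded, or if $g,\phi\ge0$ and $h\ge u^2$ as in [19]. For our domains, the existence theorem of [19] is the case $\alpha=q=r=0$.

**Theorem 2.3 (necessary and sufficient condition).** *Assume (A1), (A3), and (A4), and put*

$$\alpha:=\inf_{u\in I}h_{uu}(\cdot,u),\qquad q:=\inf_{y\in\mathbb R}g_{yy}(\cdot,y),\qquad r:=\inf_{y\in\mathbb R}\phi_{yy}(\cdot,y).\tag{2.2}$$

*Consider the following statements.*

*(a) The triple (2.2) satisfies the billiard inequality.*

*(b) $J$ is weakly lower semicontinuous on $U_I$.*

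*(c) Problem (P) has a solution for every bounded closed convex $U_{ad}\subset U_I$ and every closed convex $\mathcal C$ for which it is feasible.*

*Then (b) $\Leftrightarrow$ (c) $\Rightarrow$ (a) for every $T>0$. If $T\notin\mathcal E$ or $r=0$, all three statements are equivalent.*

Theorem 2.2 is proved in Section 4 and Theorem 2.3 in Section 5. We do not decide whether (a) implies (b) when $T\in\mathcal E$ and $r\ne0$. When (a) fails, the set $U_{ad}$ that we construct to violate (c) need not be given by pointwise bounds.

## 3 Rays and High-Frequency Waves

From now on (A1) is assumed. Let $\mathcal R$ be the set of all *rays*, that is, unit speed projections $\gamma:\mathbb R\to\overline\Omega$ of generalized bicharacteristics. They may graze $\Gamma$ or glide along it.

Under (A1), the generalized flow on the compressed cosphere bundle is uniquely defined and continuous; see [18] and [12, Section 24.3]. Hence $\mathcal R$ is a compact metric space for locally uniform convergence. The map $\gamma\mapsto(\gamma(0),\dot\gamma(0))$ identifies its dense open subset $\{\gamma(0)\in\Omega\}$ with $\Omega\times S^{N-1}$. Almost every point of this subset gives a regular ray [6, Chapter 6], so regular rays are dense. Since all rays have unit speed, $\gamma_n\to\gamma$ implies $\dot\gamma_n\to\dot\gamma$ in $L^2_{loc}(\mathbb R)$.

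For a regular ray, define a measure on $\Gamma\times\mathbb R$ by
$$\Lambda_\gamma:=\sum_j\cos\theta_j\,\delta_{(\gamma(s_j),s_j)},$$
the sum being over all reflections. Extend $\nu$ smoothly to $\overline\Omega$. Since $\dot\gamma$ jumps by $-2\cos\theta_j\,\nu$ at $s_j$,

$$\Lambda_\gamma(\beta)=\frac12\int_{\mathbb R}\dot\gamma(s)\cdot\frac d{ds}\big[(\beta\nu)(\gamma(s),s)\big]\,ds\qquad\text{for }\beta\in C_c^\infty(\overline\Omega\times\mathbb R).\tag{3.1}$$

The right side is continuous on $\mathcal R$. By density, (3.1) defines a nonnegative measure $\Lambda_\gamma$ on $\Gamma\times\mathbb R$ for every ray. These measures are uniformly bounded on compact sets, and $\gamma\mapsto\Lambda_\gamma(\beta)$ is continuous for each $\beta\in C_c(\Gamma\times\mathbb R)$.

Let $\mathcal E$ be the set of $T>0$ for which some ray $\gamma$ has a neighborhood $\mathcal O$ with

$$\sup_{\gamma'\in\mathcal O}\Lambda_{\gamma'}(\Gamma\times]-T,T[)<\Lambda_\gamma(\Gamma\times[-T,T]).\tag{3.2}$$

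**Lemma 3.1 (exceptional horizons).** *The set $\mathcal E$ is at most countable. If $T\notin\mathcal E$, each ray $\gamma$ is a limit of regular rays $\gamma_n$ such that $1_{|s|<T}\Lambda_{\gamma_n}\to1_{|s|\le T}\Lambda_\gamma$ weakly.*

**Proof.** Let $\mathcal O$ run through a countable base of $\mathcal R$. The left side of (3.2) is a nondecreasing function of $T$, and (3.2) forces it to jump at $T$. Thus $\mathcal E$ is countable.

The mass of an open set is lower semicontinuous in $\gamma'$, so for open $\mathcal O$ the supremum may be taken over regular rays. If $T\notin\mathcal E$, there are therefore regular $\gamma_n\to\gamma$ with
$$\liminf_n\Lambda_{\gamma_n}(\Gamma\times]-T,T[)\ge\Lambda_\gamma(\Gamma\times[-T,T]).$$
Any weak cluster point of $1_{|s|<T}\Lambda_{\gamma_n}$ is dominated by $1_{|s|\le T}\Lambda_\gamma$ and has at least the same mass. Hence the two measures coincide. △

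Let $H=L^2(\Omega;\mathbb C)$, let $D$ be the positive square root of $-\Delta$ with Dirichlet conditions, and put

$$U(s):=e^{-isD},\qquad(L\psi)(\cdot,s):=\partial_\nu D^{-1}U(s)\psi.$$

By [13, Theorem 2.1], $L$ is bounded from $H$ to $L^2(\Gamma\times]-c,c[)$ for each $c>0$. We apply $L^*$ only to compactly supported functions.

We use the following theorem on defect measures at the boundary, due to Lebeau [15]; see also [3, 11, 16]. Its last assertion is the standard interior statement [9, 10].

**Theorem 3.2 (propagation of defect measures).** *Let $\psi_n\rightharpoonup0$ in $H$ and $p_n(s):=D^{-1}U(s)\psi_n$. Along a subsequence, there is a finite nonnegative measure $m$ on $\mathcal R$ such that*

$$(Pp_n,p_n)_{L^2(\Omega\times\mathbb R)}\to\int_{\mathcal R}\int_{\mathbb R}P_2\big(\gamma(s),s;\dot\gamma(s),-1\big)\,ds\,dm(\gamma).\tag{3.3}$$

*Here $P$ is any classical pseudodifferential operator of order two, with compactly supported kernel and principal symbol $P_2$, that is either supported in the interior or tangential in boundary normal coordinates. These limits determine $m$. On $\{\gamma(0)\in\Omega\}$, $m$ is the microlocal defect measure of $(\psi_n)$.*

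The usual statement is that the space-time defect measure is carried by the compressed characteristic set and is invariant under the generalized flow. Since $p_n$ has only negative time frequencies, this measure has the form $ds\otimes m$ in flow coordinates, which is (3.3). We call $m$ the *measure of* $(\psi_n)$.

**Lemma 3.3 (local energies).** *Let $\psi_n\rightharpoonup0$ have measure $m$. For $b\in C(\overline\Omega)$, $s\in\mathbb R$, and $\beta\in C_c(\Gamma\times\mathbb R)$,*

$$\int_\Omega b\,|U(s)\psi_n|^2\to\int b(\gamma(s))\,dm,\qquad\int_{\Gamma\times\mathbb R}\beta\,|L\psi_n|^2\to4\int\Lambda_\gamma(\beta)\,dm.\tag{3.4}$$

**Proof.** We may take $b,\beta$ smooth and real. Put $v_n:=U(s)\psi_n=i\partial_sp_n$. The operator

$$[D,b]D^{-1}=\frac2\pi\int_0^\infty\lambda^2(D^2+\lambda^2)^{-1}\,[D^2,b]D^{-1}\,(D^2+\lambda^2)^{-1}d\lambda$$

is a norm convergent integral of compact operators, because $[D^2,b]D^{-1}$ is bounded. Hence, for each $s$,

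$$\int_\Omega b|\nabla p_n|^2=(v_n,DbD^{-1}v_n)+o(1)=\int_\Omega b|v_n|^2+o(1).\tag{3.5}$$

The local energies $\frac12\int b(|v_n|^2+|\nabla p_n|^2)$ are uniformly Lipschitz in $s$. By (3.3) and (3.5), they converge to $\int b(\gamma(s))\,dm$ as distributions, and therefore pointwise. With (3.5), this proves the first limit.

Next we claim that any product of a first derivative of $p_n$ with a first derivative of $\bar p_n$ has the limit given by (3.3), for test functions in $C_c^\infty(\overline\Omega\times\mathbb R)$. Only the normal derivative near $\Gamma$ needs an argument. Let $d$ be the distance to $\Gamma$. For the square of the normal derivative, subtract the tangential terms from (3.5). For a mixed product, use (3.3) outside the layer $\{d\le\varepsilon\}$. By the Cauchy–Schwarz inequality, the limiting contribution of the layer is at most

$$C\Big(\int\!\!\int_{|s|\le C}1_{d(\gamma(s))\le\varepsilon}\Big|\frac d{ds}d(\gamma(s))\Big|^2ds\,dm\Big)^{1/2}.$$

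This tends to zero with $\varepsilon$, since the derivative of a Lipschitz function vanishes a.e. on its zero set. The claim follows.

Finally, Rellich's identity for the field $Y=\beta\nu$ reads

$$\frac12\int_{\Gamma\times\mathbb R}\beta|\partial_\nu p|^2=\operatorname{Re}\int_{\Omega\times\mathbb R}\Big[-p_s\,Y_s\cdot\nabla\bar p+\sum_{i,j}\partial_iY_j\,\partial_ip\,\partial_j\bar p+\tfrac12\operatorname{div}Y\,(|p_s|^2-|\nabla p|^2)\Big].$$

For $p=p_n$, the right side tends to $2\int\Lambda_\gamma(\beta)\,dm$ by the claim and (3.1). △

We say that a bounded operator $B$ on $H$ has the *symbol* $B^\sharp\in C(\mathcal R;\mathbb C)$ if $(B\psi_n,\psi_n)\to\int B^\sharp dm$ whenever $\psi_n\rightharpoonup0$ has measure $m$. Compact operators have symbol zero, and (3.4) says that

$$\big(U(-s)\,b\,U(s)\big)^\sharp=b(\gamma(s)),\qquad(L^*\beta L)^\sharp=4\Lambda_\gamma(\beta).\tag{3.6}$$

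The next proof adapts Choi's argument on multiplicative domains [5].

**Lemma 3.4 (symbol calculus).** *If $B$ and $C$ have symbols, then $B^*$ and $CB$ have the symbols $\overline{B^\sharp}$ and $C^\sharp B^\sharp$.*

**Proof.** The assertion on $B^*$ is clear. We extract subsequences without mention. By polarization, finitely many weakly null sequences have joint complex measures $m[\psi,\psi']$. These are sesquilinear, form a nonnegative Hermitian matrix, and satisfy $(B\psi_n,\psi_n')\to\int B^\sharp\,dm[\psi,\psi']$.

First let $B=U(-s)bU(s)$ with $b$ real, and put $e=B^\sharp$. By (3.6), $B^2$ has symbol $e^2$ and the identity has symbol $1$. Hence the nonnegative measure
$$m[B\psi,B\psi]-2e\operatorname{Re}m[B\psi,\psi]+e^2m[\psi,\psi]$$
has total mass zero. Thus $(1,-e,0)$ is almost everywhere a null vector of the matrix density associated with $(B\psi_n,\psi_n,\psi'_n)$. This gives

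$$m[B\psi,\psi']=B^\sharp\,m[\psi,\psi'].\tag{3.7}$$

Property (3.7) passes to the algebra generated by these operators. For $B_0$ in this algebra, it shows that $CB_0$ has symbol $C^\sharp B_0^\sharp$. The symbols $B_0^\sharp$ are dense in $C(\mathcal R;\mathbb C)$ by the Stone–Weierstrass theorem.

For general $B$, choose $B_0$ with $\|B^\sharp-B_0^\sharp\|_\infty\le\varepsilon$ and put $\psi'_n=(B-B_0)\psi_n$. Then
$$\lim\|\psi'_n\|^2=\int(B^\sharp-B_0^\sharp)\,dm[\psi,\psi']\le\varepsilon\lim\|\psi_n\|\,\|\psi'_n\|.$$
So replacing $B$ by $B_0$ changes both $\lim(CB\psi_n,\psi_n)$ and $\int C^\sharp B^\sharp dm$ by $O(\varepsilon)$. △

The lemma extends entrywise to finite matrices of operators. If such a matrix $G$ and its symbol are nonnegative, polynomial approximation shows that $G^{1/2}$ has symbol $(G^\sharp)^{1/2}$. If a self-adjoint matrix $B$ has a nonnegative symbol, then $\liminf(B\psi_n,\psi_n)\ge0$ along weakly null sequences.

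Let $R$ denote the reversal $s\mapsto-s$, acting on functions on $\Gamma\times\mathbb R$.

**Lemma 3.5 (opposite frequencies).** *For $\beta\in C_c(\Gamma\times\mathbb R)$ and $c\in L^1(\mathbb R;C(\overline\Omega))$, the operators $L^*\beta RL$ and $\int U(s)c(\cdot,s)U(s)\,ds$ are compact.*

**Proof.** By approximation in norm, we may assume that $\beta$ and $c$ have the form $b(x)\eta(s)$ with $\eta\in C_c^\infty(\mathbb R)$. In an eigenbasis of $D$, with eigenvalues $\lambda_j$, the matrix entries are bounded by $C|\int\eta(s)e^{\pm is(\lambda_j+\lambda_l)}ds|$. They decay faster than any power of $\lambda_j+\lambda_l$. By Weyl's law, both operators are Hilbert–Schmidt. △

## 4 Lower Semicontinuity and Existence of Optimal Controls

We first express $S$ in terms of $L$. The *unfolding* of $w\in L^2(\Sigma;\mathbb C)$ is the odd function
$$W(x,s):=-\operatorname{sgn}(s)\,w(x,T-|s|)\quad\text{for }|s|<T,$$
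extended by zero. The definition of weak solutions gives, for $\psi\in H$,
$$(Sw(t),\psi)=-\int_0^t\big(w(t'),\partial_\nu D^{-1}\sin((t-t')D)\psi\big)_{L^2(\Gamma)}\,dt'.$$
Write $\sin((t-t')D)=\frac1{2i}(U(t'-t)-U(t-t'))$ and put $X(s):=L^*(k(s,\cdot)W)$. We obtain

$$2i\,Sw(T-|s|)=U(s)X(s)+U(-s)X(-s),\qquad2i\,Sw(T)=L^*W.\tag{4.1}$$

For any ray $\gamma$ and any real $b\in L^2(\Lambda_\gamma)$ vanishing for $|s|>T$, put

$$\mathcal B_\gamma[b]:=\int\hat\alpha b^2d\Lambda_\gamma+\int_{-T}^Tq(\hat\gamma(s))\Big(\int k(s,\cdot)b\,d\Lambda_\gamma\Big)^2ds+r(\gamma(0))\Big(\int b\,d\Lambda_\gamma\Big)^2.$$

On a regular ray this is (2.1), with $a_j=b(\gamma(s_j),s_j)\cos\theta_j$.

**Lemma 4.1 (extension to all rays).** *Let $(\alpha,q,r)$ satisfy the billiard inequality, and suppose that $T\notin\mathcal E$ or $r=0$. Then $\alpha\ge0$, and $\mathcal B_\gamma[b]\ge0$ for all $\gamma$ and $b$ as above.*

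**Proof.** Taking a single nonzero $a_j$ in (2.1) gives $\alpha(\hat\gamma(s_j))\ge-C\cos\theta_j$. Regular rays have reflections arbitrarily near any point of $\Sigma$ with arbitrarily small $\cos\theta_j$. Hence $\alpha\ge0$.

Let $T\notin\mathcal E$. By density, we may take $b$ continuous on $\Gamma\times[-T,T]$. Pass to the limit along the rays of Lemma 3.1. The inner integrals in the middle term converge boundedly for all but countably many $s$, so $\mathcal B_\gamma[b]\ge0$.

Now let $r=0$. The same argument, with any approximating regular rays, applies to $b\in C_c(\Gamma\times]-T,T[)$. It therefore applies to every $b$ vanishing for $|s|\ge T$. If $b$ is carried by $-T\le s<0$, translate $\gamma$ and $b$ slightly to the right and let the translation tend to zero. This gives $\mathcal B_\gamma[b]\ge0$. The case $0<s\le T$ is symmetric. Finally, $r=0$ and $\alpha\ge0$ imply
$$\mathcal B_\gamma[b]\ge\mathcal B_\gamma[b1_{s<0}]+\mathcal B_\gamma[b1_{s>0}].\qquad\triangle$$

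**Theorem 4.2 (quadratic costs).** *Under the assumptions of Lemma 4.1, the form*
$$\mathcal Q(w):=\int_\Sigma\alpha|w|^2+\int_Qq|Sw|^2+\int_\Omega r|Sw(T)|^2$$
*satisfies $\liminf\mathcal Q(w_n)\ge0$ whenever $w_n\rightharpoonup0$ in $L^2(\Sigma)$.*

**Proof.** After adding an arbitrarily small constant to $\alpha$, we may assume that $\alpha>0$.

*Step 1: discretization in time.* For $0<\delta<1$, choose nonnegative $\eta_1,\dots,\eta_K\in C_c(\mathbb R)$, with $\eta_l$ supported within distance $\delta$ of a point $\sigma_l\in[-T,T]$. Require that $\eta^\delta:=\sum_l\eta_l$ be at most $1$ and equal to $1$ on $[-T,T]$. Put
$$k_\delta(s,\sigma):=\sum_lk(s,\sigma_l)\eta_l(\sigma),\qquad\mathbf X:=\big(L^*(\eta_lW)\big)_l\in H^K.$$
Then $0\le k_\delta\le1$, and $k_\delta(s,\sigma)=k(s,\sigma)\eta^\delta(\sigma)$ for $|s-\sigma|>\delta$. Consequently,
$$\int_{-T}^T\Big\|X(s)-\sum_lk(s,\sigma_l)\mathbf X_l\Big\|^2ds\le C\delta\|w\|^2.$$

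Insert this approximation in (4.1). The cross terms between $U(s)$ and $U(-s)$ are compact by Lemma 3.5. Thus

$$4\mathcal Q(w)=2\int\hat\alpha|W|^2+(M\mathbf X,\mathbf X)+(M'\mathbf X,\mathbf X)+O(\sqrt\delta)\|w\|^2,\tag{4.2}$$

where $M'$ is compact and
$$M_{ll'}=\int_{-T}^Tk(s,\sigma_l)k(s,\sigma_{l'})\,U(-s)\hat q(\cdot,s)U(s)\,ds+r.$$
By (3.6) and dominated convergence,
$$M^\sharp_{ll'}(\gamma)=\int_{-T}^Tk(s,\sigma_l)k(s,\sigma_{l'})\,q(\hat\gamma(s))\,ds+r(\gamma(0)).$$

*Step 2: the Gramian.* Put $\xi:=(2\hat\alpha)^{1/2}W$. The first term of (4.2) is $\|\xi\|^2$. Since $\xi$ is odd, $\mathbf X=V\xi$, where
$$(V\xi)_l:=L^*\Big(\eta_l(2\hat\alpha)^{-1/2}\,\tfrac12(1-R)\xi\Big).$$
By (3.6) and Lemma 3.5, $G:=VV^*$ has the symbol
$$G^\sharp_{ll'}(\gamma)=\Lambda_\gamma(\eta_l\eta_{l'}/\hat\alpha).$$

*Step 3: the inequality for symbols.* Given $\varepsilon>0$, we claim that for all sufficiently small $\delta$,

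$$(G^\sharp)^{1/2}M^\sharp(G^\sharp)^{1/2}\ge-(1+\varepsilon)\quad\text{on }\mathcal R.\tag{4.3}$$

These matrices are real. The image of the unit ball of $\mathbb R^K$ under $G^\sharp(\gamma)^{1/2}$ consists of the vectors $(\int\eta_lb\,d\Lambda_\gamma)_l$ with $\int\hat\alpha b^2d\Lambda_\gamma\le1$. If the claim fails, there are therefore $\delta_n\to0$, $\gamma_n\to\gamma$, and $b_n$ with $\int\hat\alpha b_n^2d\Lambda_{\gamma_n}\le1$ and

$$\int_{-T}^Tq(\hat\gamma_n(s))\Big(\int k_{\delta_n}(s,\cdot)b_n\,d\Lambda_{\gamma_n}\Big)^2ds+r(\gamma_n(0))\Big(\int\eta^{\delta_n}b_n\,d\Lambda_{\gamma_n}\Big)^2<-1-\varepsilon.$$

A subsequence of the signed measures $\eta^{\delta_n}b_n\Lambda_{\gamma_n}$ converges weakly to a measure $\mu$ on $\Gamma\times[-T,T]$. The Cauchy–Schwarz inequality gives $|\mu(\beta)|^2\le\Lambda_\gamma(\beta^2/\hat\alpha)$ for $\beta\in C_c(\Gamma\times\mathbb R)$. Hence $\mu=b\Lambda_\gamma$ with $\int\hat\alpha b^2d\Lambda_\gamma\le1$.

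If $\Lambda_\gamma(\Gamma\times\{s\})=0$, the same inequality shows that $|b_n|\Lambda_{\gamma_n}$ has asymptotically small mass near the time $s$. So the inner integrals converge boundedly to $\int k(s,\cdot)b\,d\Lambda_\gamma$ for a.e. $s$. It follows that $\mathcal B_\gamma[b]\le-\varepsilon$, contrary to Lemma 4.1.

*Step 4: conclusion.* By polar decomposition, $V=G^{1/2}V_0$ with $\|V_0\|\le1$. Let $\xi_n,\mathbf X_n$ correspond to $w_n$. Then $V_0\xi_n\rightharpoonup0$, and Lemma 3.4 with (4.3) yields
$$\liminf\big[(M\mathbf X_n,\mathbf X_n)+(1+\varepsilon)\|\xi_n\|^2\big]\ge0.$$
By (4.2), $\liminf\mathcal Q(w_n)\ge-C(\varepsilon+\sqrt\delta)$, with $C$ independent of $\varepsilon$ and $\delta$. Let $\delta\to0$ and then $\varepsilon\to0$. △

**Proof of Theorem 2.2.** By (A2), $J-\frac12\mathcal Q$ is convex. It is strongly lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. If $u_n\rightharpoonup u$, then
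$$\mathcal Q(u_n)=\mathcal Q(u)+\mathcal Q(u_n-u)+o(1).$$
So Theorem 4.2 shows that $\mathcal Q$, and with it $J$, is weakly lower semicontinuous. The feasible set of (P) is closed and convex, hence weakly closed. Any weak limit of a minimizing sequence is therefore optimal. △

## 5 Proof of Necessity

A negative second variation does not by itself contradict weak lower semicontinuity. A test sequence may concentrate, and then Taylor's formula is not uniform along it. We first construct waves that do not concentrate. The use of random signs to gain integrability is classical; compare [4].

**Lemma 5.1 (nonconcentrating waves).** *Let $\mathcal O\subset\mathcal R$ be open and nonempty. There is a sequence $\psi_n\rightharpoonup0$ with $\|\psi_n\|=1$, whose measure is a probability measure carried by $\mathcal O$, such that*

$$\sup_n\Big(\|\psi_n\|^4_{L^4(\Omega)}+\|U(\cdot)\psi_n\|^4_{L^4(\Omega\times]-T,T[)}+\|L\psi_n\|^4_{L^4(\Gamma\times]-T,T[)}\Big)<\infty.\tag{5.1}$$

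**Proof.** Choose $x_0\in\Omega$, $\omega_0\in S^{N-1}$, and $\rho<1$ so small that $\overline B(x_0,\rho)\subset\Omega$ and that $\mathcal O$ contains every ray starting in this ball with direction in the cone over $\overline B(\omega_0,\rho)$. Take $0\ne\chi\in C_c^\infty(B(x_0,\rho))$. With independent uniform signs $\epsilon_j$, put
$$Z_n:=\mathbb Z^N\cap B(n\omega_0,n\rho),\qquad\Psi_n:=|Z_n|^{-1/2}\sum_{j\in Z_n}\epsilon_j\,\chi\,e^{ij\cdot x}.$$
For all choices of signs, $\|\Psi_n\|\le C$ and $\Psi_n\rightharpoonup0$, and any defect measure is carried by the chosen ball and cone. Also $\mathbb E\|\Psi_n\|^2=\|\chi\|^2$. Hence $\|\Psi_n\|^2\ge\frac12\|\chi\|^2$ with probability bounded away from zero.

Let $\Pi_n$ be the spectral projector on $\{D\le3n\}$. For $j\in Z_n$ we have $|j|\le2n$ and $\|(D^2-|j|^2)\chi e^{ij\cdot x}\|\le Cn$. Therefore
$$\mathbb E\|(1-\Pi_n)\Psi_n\|^2\le Cn^{-2}.$$

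For any bounded linear functional $\ell$ on $H$, the inequalities of Khintchine and Bessel give
$$\mathbb E|\ell(\Psi_n)|^4\le3\Big(|Z_n|^{-1}\sum_j|\ell(\chi e^{ij\cdot x})|^2\Big)^2\le Cn^{-2N}\|\ell\|^4.$$
For $v$ in the range of $\Pi_n$, elliptic regularity and the Gagliardo–Nirenberg inequality give
$$\|v\|_\infty+\|\nabla D^{-1}v\|_\infty\le Cn^{N/2}\|v\|.$$
So evaluation of $U(s)\Pi_n\psi$ or $L\Pi_n\psi$ at a point is a functional of $\psi$ with norm at most $Cn^{N/2}$. After integration, the expression in (5.1), formed with $\Pi_n\Psi_n$, has bounded expectation.

By Markov's inequality, we can choose the signs so that this expression is bounded, $\|(1-\Pi_n)\Psi_n\|\to0$, and $\|\Psi_n\|^2\ge\frac12\|\chi\|^2$. Normalize $\Pi_n\Psi_n$ and extract a subsequence. The assertions on its measure follow from Theorem 3.2 and (3.4). △

In the next two results, (A3) and (A4) are assumed.

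**Proposition 5.2 (loss of lower semicontinuity).** *Let $\bar u$ be an interior control with state $\bar y$. If the triple*

$$\bar\alpha:=h_{uu}(\cdot,\bar u),\qquad\bar q:=g_{yy}(\cdot,\bar y),\qquad\bar r:=\phi_{yy}(\cdot,\bar y(T))\tag{5.2}$$

*violates the billiard inequality, then the restriction of $J$ to $U_I$ is not weakly lower semicontinuous at $\bar u$.*

**Proof.** Let $\mathcal B_{\gamma_0}(a)=-c<0$ for the triple (5.2), and let $A$ be as in Definition 2.1. Fix $0<\varepsilon<1$. The constants $C$ below do not depend on $\varepsilon$.

Choose a real $\zeta\in C_c(]-T,T[)$ with $\zeta(s_j)=a_j/\cos\theta_j$ and $|\zeta|\le C$, whose support is a finite union of intervals of total length at most $\varepsilon^2$. Take $\psi_n$ from Lemma 5.1 for a neighborhood $\mathcal O$ of $\gamma_0$, and let $m$ be its measure. Let $w_n\rightharpoonup0$ be the complex controls whose unfoldings are
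$$W_n:=\tfrac12(1-R)(\zeta L\psi_n).$$

If $\pm s\notin\operatorname{supp}\zeta$, the functions $k(s,\cdot)\zeta$ and $k(s,\cdot)R\zeta$ are continuous, and only finitely many such functions occur. By Lemma 3.5,
$$X_n(s)=\tfrac12L^*k(s,\cdot)\zeta L\psi_n+o(1).$$
The operator on the right has symbol $2\Lambda_\gamma(k(s,\cdot)\zeta)$, which equals $2A(s)$ at $\gamma_0$. Lemma 3.4 gives $\|(B-\lambda)\psi_n\|^2\to\int|B^\sharp-\lambda|^2dm$ for every $B$ with a symbol and every constant $\lambda$. If $\mathcal O$ is small enough, it follows that
$$\limsup\|X_n(s)-2A(s)\psi_n\|\le\varepsilon,\qquad\limsup\Big\|L^*W_n-2\sum_ja_j\psi_n\Big\|\le\varepsilon.$$

Define
$$z_n(T-|s|):=-i\big[A(s)U(s)+A(-s)U(-s)\big]\psi_n,\qquad z_n^T:=-i\sum_ja_j\psi_n.$$
The excluded values of $s$ have measure at most $2\varepsilon^2$, so (4.1) gives

$$\limsup\big(\|Sw_n-z_n\|_{L^2(Q)}+\|Sw_n(T)-z_n^T\|_{L^2(\Omega)}\big)\le C\varepsilon.\tag{5.3}$$

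The sequences $w_n,z_n,z_n^T$ are bounded by $C$ in $L^2$, and they are bounded in $L^4$ by (5.1). By Lemmas 3.3 and 3.5, the quantity

$$\int_\Sigma\bar\alpha|w_n|^2+\int_Q\bar q|z_n|^2+\int_\Omega\bar r|z_n^T|^2\tag{5.4}$$

tends to
$$\int\Big[\Lambda_\gamma\big(\hat{\bar\alpha}\,\zeta^2\big)+\int_{-T}^T\bar q(\hat\gamma(s))A(s)^2ds+\bar r(\gamma(0))\Big(\sum_ja_j\Big)^2\Big]dm(\gamma).$$
The bracket is continuous in $\gamma$ and equals $-c$ at $\gamma_0$. For small $\mathcal O$, the limit is thus at most $-c/2$. Pass to real parts or to imaginary parts along a subsequence. We may then assume that all these functions are real and that the limit of (5.4) is at most $-c/4$.

Truncate $w_n$ at a large fixed level and subtract the weak limit of a subsequence of the truncations. By the $L^4$ bound, this gives $w'_n\rightharpoonup0$, bounded in $L^\infty$, with $\|w'_n-w_n\|_{L^2}\le\varepsilon$. For small $\tau>0$, all the controls $\bar u+\tau w'_n$ lie in $U_I$.

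The remainder $\varrho(z):=g(\cdot,\bar y+z)-g(\cdot,\bar y)-g_y(\cdot,\bar y)z$ satisfies
$$|\varrho(z)-\varrho(z')|\le C(|z|+|z'|)|z-z'|,\qquad|\varrho(z)-\tfrac12\bar qz^2|\le z^2\vartheta(|z|),$$
where $\vartheta$ is a bounded modulus of continuity. The same holds for $h$ and $\phi$. By the first estimate and (5.3), we may replace $w'_n,Sw'_n,Sw'_n(T)$ by $w_n,z_n,z_n^T$ in the remainders, with an error of at most $C\varepsilon\tau^2$ for large $n$. The second estimate then applies uniformly in $n$, thanks to the $L^4$ bounds. The first order terms tend to zero by weak convergence. Hence
$$\limsup_{\tau\to0}\ \limsup_{n\to\infty}\ \frac{J(\bar u+\tau w'_n)-J(\bar u)}{\tau^2}\le-\frac c8+C\varepsilon.$$
It remains to fix $\varepsilon$ small, and then $\tau$ small. △

To pass from (5.2) to the infima (2.2), we prescribe the state along a ray.

**Lemma 5.3 (focusing on a ray).** *Fix a regular ray $\gamma$ and numbers $a_j$. The value $\mathcal B_\gamma(a)$ for the triple (2.2) is the infimum, over all interior controls $\bar u$, of its values for the triples (5.2).*

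**Proof.** Clearly it is a lower bound. For the converse, we may assume that $\gamma$ has a reflection in $]-T,T[$.

*Step 1: beams.* Let $b\in C_c^\infty(\mathbb R^N\setminus\overline\Omega)$ be real, $\omega\in S^{N-1}$, and $0<t_*<T$. Solve the wave equation in $\mathbb R^N$ with Cauchy data $(b\,e^{i\lambda\omega\cdot x},-i\lambda b\,e^{i\lambda\omega\cdot x})$ at time $t_*$. By the Fourier formula and dominated convergence, the solution equals
$$b(x-(t-t_*)\omega)\,e^{i\lambda(\omega\cdot x-t+t_*)}+o(1)$$
as $|\lambda|\to\infty$, uniformly for $t_*\le t\le T$. It vanishes near $\overline\Omega\times\{t_*\}$. Its extension by zero to $t<t_*$ is therefore smooth on $\overline Q$ and equals $Sv$, where $v$ is its trace on $\Sigma$.

Let $F$ be a real trigonometric polynomial of mean zero. By linearity, the function

$$1_{t\ge t_*}\,b(x-(t-t_*)\omega)\,F\big(\lambda(\omega\cdot x-t)+c\big)\tag{5.5}$$

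differs by $o(1)$ from a smooth real function $Sv$, uniformly on $\overline Q$ and in $c\in\mathbb R$.

*Step 2: averaging over directions.* Call $\hat\gamma(s)$ *active* if $k(s,s_j)=1$ for some $j$ with $|s_j|<T$. At other parameters $s$, we have $A(s)=0$. Let $E$ be a reflection point $\hat\gamma(s_j)$, or the terminal point $\hat\gamma(0)$, or a sufficiently short closed straight segment of the active part of $\hat\gamma$ that does not meet $\Sigma$.

There are $t_*>0$ and a nonempty open set of directions $\omega$ such that
$$t>t_*\quad\text{and}\quad x-(t-t_*)\omega\notin\overline\Omega\qquad\text{for all }(x,t)\in E.$$
Indeed, follow the light ray backward to its last reflection and continue straight on for a short time. At a reflection point itself, use any inward direction.

Since $N\ge2$, this open set contains any number $\ell$ of distinct directions $\omega_i$. If $E$ is a segment with direction $(\omega',1)$, take them different from $\omega'$. The sets $E+\mathbb R(\omega_i,1)$ then meet pairwise only in $E$. For a segment, this holds because three distinct points of a sphere are not collinear, so that $(\omega',1),(\omega_i,1),(\omega_{i'},1)$ are linearly independent.

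Let $\mathcal N$ be a neighborhood of $E$. Take $0\le b_i\le1$ equal to $1$ on $\{x-(t-t_*)\omega_i\mid(x,t)\in E\}$. Choose their supports so close to these sets that the corresponding beams (5.5) overlap in $\overline Q$ only inside $\mathcal N$.

If $E$ is a point, take $\lambda_i=n$ and choose $c_i$ so that each phase vanishes at $E$. If $E$ is a segment, take $\lambda_i=n/(\omega_i\cdot\omega'-1)$ and choose $c_i$ so that each phase equals $nt$ on $E$. The average $Z$ of these $\ell$ beams satisfies

$$\min F\le Z\le\max F\ \text{ on }\overline Q,\qquad|Z|\le\|F\|_\infty/\ell\ \text{ outside }\mathcal N.\tag{5.6}$$

On $E$, it equals $F(0)$ in the first case and $F(nt)$ in the second.

*Step 3: choice of profiles.* Let $y^*$ be the state of an interior control, and fix $\varepsilon>0$. Cover the active set, up to parameter length $\varepsilon$, by finitely many disjoint segments as in Step 2 that avoid the terminal point. Take them so short that on each one $y^*$ varies by at most $\varepsilon$ and some constant $\kappa$ satisfies $g_{yy}(\cdot,\kappa)\le q+\varepsilon$.

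At the terminal point, choose $\kappa$ with $\phi_{yy}(\cdot,\kappa)\le r+\varepsilon$. At each distinct reflection point, choose $\kappa\in\operatorname{int}I$ with $h_{uu}(\cdot,\kappa)\le\alpha+\varepsilon$. For each of these finitely many sets $E$, let $e$ be the value of $\kappa-y^*$ at one of its points.

Let $\mathcal K\ge0$ be a Fejér kernel of mean one, and take
$$F=e\,(1-\mathcal K)\ \text{ for segments},\qquad F=e\,\frac{\mathcal K-1}{\mathcal K(0)-1}\ \text{ for points}.$$
As the order of $\mathcal K$ grows, the first profile tends to $e$ in measure. The second satisfies $F(0)=e$, and its range shrinks to the interval between $0$ and $e$.

Choose small, pairwise disjoint neighborhoods $\mathcal N$, of which only those of the reflection points meet $\overline\Sigma$. Then take the order of $\mathcal K$, the number $\ell$, and the frequency $n$ large, in this order. Let $\bar y$ be $y^*$ plus the sum of the exact solutions that approximate the functions $Z$.

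By (5.6), the boundary values of $\bar y$ near a reflection point are arbitrarily close to the interval between the value of $y^*$ at that point and $\kappa$. Elsewhere on $\overline\Sigma$, they are arbitrarily close to $y^*$. Hence $\bar y$ is the state of an interior control. Moreover, $|\bar y-\kappa|\le2\varepsilon$ at the chosen points, and on the segments outside a set of length $\varepsilon$. Since the second derivatives are bounded and uniformly continuous, the lemma follows as $\varepsilon\to0$. △

The last lemma converts loss of lower semicontinuity into nonexistence.

**Lemma 5.4 (nonattainment).** *Let $J$ have a Lipschitz gradient on a separable real Hilbert space. Suppose that $J$ is not weakly lower semicontinuous on a closed convex set $\mathcal U$. Then $J$ fails to attain its infimum on some nonempty bounded closed convex subset of $\mathcal U$.*

**Proof.** We may assume that $\mathcal U$ is bounded, that semicontinuity fails at $0\in\mathcal U$, and that $J(0)=0$. Let $c_0$ be the Lipschitz constant of $J'$. Along weakly null sequences, $J(v_n)\ge-\frac{c_0}2\|v_n\|^2+o(1)$. Hence there is a smallest $\kappa$, necessarily positive, such that

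$$\liminf\big(J(v_n)+\kappa\|v_n\|\big)\ge0\quad\text{whenever }v_n\in\mathcal U,\ v_n\rightharpoonup0.\tag{5.7}$$

A sequence that violates (5.7) with $\kappa'\in\,]\kappa/2,\kappa[$ in place of $\kappa$ does so along a subsequence with norms greater than $\kappa/c_0$. A diagonal argument therefore gives $v_n\rightharpoonup0$ in $\mathcal U$ with $\|v_n\|\to\rho>0$ and $J(v_n)\to-\kappa\rho$.

Apply (5.7) to $(1-\theta)v_n$ and let $\theta\downarrow0$. This yields $\limsup J'(v_n)v_n\le-\kappa\rho$. Put $x_n:=t_nv_n$, where $t_n<1$ tends to $1$ sufficiently slowly. For large $n$,
$$\|x_n\|\le\rho,\qquad J(x_n)>-\kappa\rho,\qquad J'(x_n)x_n\le-\kappa\rho/2,$$
while $J(x_n)\to-\kappa\rho$.

Set $\theta_0:=\min\{1/2,\kappa/(8c_0\rho)\}$. Pass to a subsequence along which $J'(x_n)$ converges weakly. Since $x_n\rightharpoonup0$, a further subsequence satisfies
$$|(x_n,x_l)|\le\theta_0\rho^2/2,\qquad|J'(x_n)x_l|\le\kappa\rho/4\qquad(l\ne n).$$

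The closed convex hull $C_j\subset\mathcal U$ of $\{x_n\mid n\ge j\}$ consists of the sums $x=\sum_{n\ge j}\lambda_nx_n$ with $\lambda_n\ge0$ and $\sum\lambda_n\le1$. If some $\lambda_n$ equals $1-\theta$ with $\theta\le\theta_0$, Taylor's formula at $x_n$ gives
$$J(x)\ge J(x_n)+\theta\kappa\rho/4-2c_0\rho^2\theta^2\ge J(x_n)>-\kappa\rho.$$
Otherwise $\|x\|^2\le(1-\theta_0/2)\rho^2$. Any choice of points $x^{(j)}\in C_j$ is weakly null as $j\to\infty$. So, for large $j$, (5.7) gives $J(x)>-\kappa\rho$ in this case too. Thus $J>-\kappa\rho$ on $C_j$, whereas $\inf_{C_j}J=-\kappa\rho$. △

**Proof of Theorem 2.3.** By (A3), the functions (2.2) are continuous and $J$ has a Lipschitz gradient on $L^2(\Sigma)$. The direct method gives (b) $\Rightarrow$ (c). Lemma 5.4, with $\mathcal C$ equal to the whole space, gives (c) $\Rightarrow$ (b).

If (a) fails, Lemma 5.3 provides an interior control whose triple (5.2) violates the billiard inequality. Then (b) fails by Proposition 5.2.

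Finally, suppose that (a) holds and that $T\notin\mathcal E$ or $r=0$. Redefine $h$ to be $+\infty$ for $u\notin I$. Then (A2) holds with the triple (2.2), and Theorem 2.2 gives (b). △

## 6 Examples

In this section (A1), (A3), and (A4) are assumed.

**Example 6.1 (convexity is necessary).** Let $h=0$, $g=g(y)$, and $\phi=\phi(y)$. Then $\alpha=0$ and $q,r$ are constants. A single reflection with $s_j\to0$ in (2.1) gives $r\ge0$. There are arbitrarily short chords near a point of $\Gamma$ farthest from the origin. Taking $a_j=1$ and $a_{j+1}=-1$ at the ends of such a chord, with $s_j<s_{j+1}<0$, gives $q\ge0$. Hence, for every $T$, property (c) holds if and only if $g$ and $\phi$ are convex.

**Example 6.2 (an explicit threshold).** Let $\Omega$ be the unit ball. Then $\mathcal E=\emptyset$. Indeed, for a gliding ray (3.1) gives a measure without atoms. For any other ray, a slight shortening of the chords and a time shift move all reflections in $[-T,T]$ into $]-T,T[$.

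Take $g=0$, $\phi=\phi(y)$, and $h=\frac\alpha2u^2$ with a constant $\alpha>0$. By the Cauchy–Schwarz inequality, (2.1) means that $\alpha+r\sum_j\cos\theta_j\ge0$. All chords of a ray have length $2\cos\theta$, and $l$ reflections fit into $]-T,T[$ exactly when $(l-1)\cos\theta<T$. Maximizing $l\cos\theta$, we find that (c) holds if and only if

$$\inf_{\mathbb R}\phi''\ \ge\ -\frac{\alpha}{\max\{n,\ (n+1)T/n\}},\qquad n:=\lceil T\rceil.$$

The threshold does not depend on the control interval $I$.

**Example 6.3 (existence for a nonconvex functional).** Let $\Omega$ be the unit ball, $T>2$, $h=\phi=0$, and
$$g=\tfrac12(|x|^2-\kappa)y^2.$$
The billiard inequality says that $|x|^2-\kappa$ has nonnegative integral over every initial part of every chord. For a chord at distance $d$ from the center, the least mean value of $|x|^2$ over an initial part is $d^2+(1-d^2)/4$. Hence (c) holds if and only if $\kappa\le1/4$.

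For $\kappa=1/4$, $N=3$, and large $T$, the functional $J$ is not convex. To see this, let $\lambda=5\pi/4$. Then
$$\int_0^1\Big(\rho^2-\frac14\Big)\sin^2(\lambda\rho)\,d\rho=\frac1{24}-\frac3{16\lambda}+\frac1{8\lambda^3}<0.$$
By exact controllability [17], a control $w$ steers the system from rest to the standing wave $\cos(\lambda t)\sin(\lambda|x|)/|x|$ in a fixed time. Continue $w$ by the boundary values of this wave. Then $\mathcal Q(w)\le C-cT$ with $c>0$, which is negative for large $T$. Nevertheless, (P) has a solution for every bounded closed convex $U_{ad}$ and every closed convex $\mathcal C$ for which it is feasible.
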